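# F-DOCO: The Minimax Regret of Resilient Distributed Online Convex Optimization with Trusted Agents

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online optimization over a network in which the trusted agents form a connected dominating set, $n_a$ other agents are Byzantine, and $n_0$ agents are non-adversarial. The local costs are $\mu$-strongly convex and $L$-Lipschitz on a convex set. Polylogarithmic individual regret has been claimed in this model for the R-DOCO algorithm. We show that no algorithm has this guarantee, and we replace it with a sharp one. Without knowing $n_a$, our algorithm has regret at most $\kappa L^2T/(2\mu)$ plus a remainder. Here $\kappa=n_a^2/(n_0+2n_a)$ if $n_a/n_0$ is at most the golden ratio, and $\kappa=n_0(1-n_0^2/n_a^2)$ otherwise. The remainder is $O(\ln T)$ if the decisions are scalar and the horizon $T$ is known, $O(T^{1/3})$ if only one of these conditions holds, and $O(\sqrt T)$ if neither holds. In the worst case over constraint sets and costs, no algorithm with sublinear regret in the absence of attacks can reduce $\kappa$. If $n_a\ge1$ and there are at least $4n_a$ untrusted agents besides the one evaluated, then no algorithm at all can reduce $\kappa$, and the $\ln T$ and $T^{1/3}$ remainders have optimal order in $T$.

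**Keywords:** resilient online optimization; Byzantine attack; trusted agents; minimax regret; multi-agent systems

**MSC:** 68M14; 90C25

## 1. Introduction

Sensor networks, power grids and other cyber–physical systems often require $n$ agents to agree on a decision that solves

$$\min_{x\in\Omega}\sum_{i=1}^n f^i(x),\tag{1}$$

where $\Omega$ is convex and agent $i$ alone observes $f^i$. When some agents are compromised, the natural goal is to minimize the total cost of the others.

Su and Vaidya [2] showed that this goal cannot in general be met exactly, and they relaxed it to a convex combination of the costs. Related guarantees for local filtering appear in [3]. Trusted agents that form a connected dominating set (CDS) allow any number of adversaries to be tolerated, in consensus [4] and in relaxed optimization [5]. Under bounds on gradient heterogeneity and with an honest majority, the unavoidable offline error is known up to constant factors [6–8]. Peng et al. [9] observed that plain averaging can be order-optimal when the corrupted gradients are bounded.

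In the online problem, the costs change in every round. Without attacks, strongly convex costs admit logarithmic regret with nearly optimal dependence on the network [10,11]. With attacks, Sahoo et al. [12] obtained $O(\ln^2T)$ regret for a time-varying convex combination of the costs. For the unweighted regret, the closest result is that of Dong et al. [13]. With a server, an honest majority, and smooth costs of bounded heterogeneity, they proved a linear bound whose order is tight for gradient descent with a class of aggregation rules. Kong, Xu and Pan [1] considered the unweighted regret under a trusted CDS and claimed a polylogarithmic bound for R-DOCO, for any number of adversaries.

We work under the two assumptions of [1]. Its main theorem fails under attack, and we determine what holds instead. Our contributions are as follows.

- We give an algorithm, F-DOCO, with an explicit linear regret coefficient. This coefficient is optimal for all attack sizes at once, including adversarial majorities, among algorithms with sublinear regret in the absence of attacks.
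- For scalar decisions, which is the case treated by the sorting step of R-DOCO, and a known horizon, the regret exceeds this linear term by only $O(\ln T)$.
- When there are enough untrusted agents, this remainder has optimal order. The optimal order becomes $T^{1/3}$ if the dimension is raised to two or more, or if the horizon is withheld in the scalar case.

To our knowledge, neither the exact coefficient nor the order of the second term was previously known. All lower bounds are worst-case over constraint sets and costs. Bounds such as those in [13] can be smaller under their additional heterogeneity assumptions.

Section 2 sets out the model, and Section 3 presents the algorithm and three basic inequalities. The theorems are stated and proved in Section 4. Section 5 evaluates the coefficient on a small network, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $P_S$ is the projection onto a closed convex set $S$, and $H_N=\sum_{k=1}^N1/k\le1+\ln N$.

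## 2. Network Model and Problem Formulation

### 2.1. Network Model

The $n\ge2$ agents are the nodes of an undirected graph. They are divided into trusted, normal and adversarial sets $V_t$, $V_n$ and $V_a$. Agents outside $V_t$ are called *untrusted*. The set $V_t$ is known, but $V_a$ and $n_a=|V_a|$ are not. We write $n_0=n-n_a$. Adversarial agents may collude, know everything, and send arbitrary messages.

**Assumption 1.** *The trusted agents form a CDS: they induce a connected subgraph, and every untrusted agent has a trusted neighbor.*

Take a spanning tree of the trusted subgraph, rooted at an agent $o$, and attach each untrusted agent to a trusted neighbor. This gives a spanning tree in which all untrusted agents are leaves. Let $D\le|V_t|$ be its depth, and put $\delta=2D$. The tree is fixed in advance.

### 2.2. Problem Formulation

Let $\Omega\subset\mathbb R^p$ be closed and convex, with more than one point. In round $t$, each non-adversarial agent $i$ plays $x_i(t)\in\Omega$, observes $\nabla f_t^i(x_i(t))$, and sends one message to each neighbor. With $F_t=\sum_{i\notin V_a}f_t^i$, the individual regret of $j\notin V_a$ is

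$$Reg_T^j=\sum_{t=1}^TF_t(x_j(t))-\min_{z\in\Omega}\sum_{t=1}^TF_t(z).\tag{2}$$

**Assumption 2.** *Every $f_t^i$ is continuously differentiable and $\mu$-strongly convex on $\Omega$, and $\|\nabla f_t^i\|\le L$ on $\Omega$.*

Let $R=L/\mu$ and $\varphi=(1+\sqrt5)/2$. Our bounds involve

$$K=\frac{\kappa L^2}{2\mu},\qquad 
\kappa=\begin{cases}\dfrac{n_a^2}{n_0+2n_a},& n_a\le\varphi n_0,\\[2mm] n_0\Big(1-\dfrac{n_0^2}{n_a^2}\Big),& n_a>\varphi n_0.\end{cases}\tag{3}$$

For the analysis, let $\theta=1$ in the first case and $\theta=n_0^2/(n_a(n_a-n_0))$ in the second. Thus $\theta\in(0,1]$. Put

$$\alpha=(1-\theta)n_0+\theta n_a,\qquad \beta=n_0+2\theta n_a,\qquad r_*=\alpha R/\beta .$$

In the second case, $\alpha=n_0n/n_a$ and $\beta=n_0n/(n_a-n_0)$, so $r_*=(1-n_0/n_a)R$. In both cases, substitution gives

$$\kappa=\frac{\alpha^2}{\beta},\qquad \beta\ge\theta n,\qquad r_*\le\frac{n_a}{n}R,\qquad 
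\alpha Lr-\frac{\beta\mu}2r^2=K-\frac{\beta\mu}2(r-r_*)^2\quad(r\in\mathbb R).\tag{4}$$

## 3. F-DOCO Algorithm

### 3.1. Algorithm Design

The filter step projects each untrusted report onto a set that contains every gradient allowed by Assumption 2:

$$S(x)=\big\{g:\ \|g\|\le L,\ \ \langle g,z-x\rangle\le L\|z-x\|-\mu\|z-x\|^2\ \text{ for all }z\in\Omega\big\}.$$

This set is closed and convex, and it is an interval when $p=1$. To absorb the communication delay, the root runs $\delta$ independent copies of an update rule, one for each residue of $t$ modulo $\delta$, as in [14].

**Algorithm 1: F-DOCO (filtered distributed online convex optimization).** The decisions $x(1),\dots,x(\delta)$ equal the initial point of the update rule. For each round $t$:

1. *Play.* Every non-adversarial agent plays $x(t)$ and evaluates its gradient there.
2. *Collect.* An agent at depth $l\ge1$ sends to its parent, in round $t+D-l$, the sum of the round-$t$ gradients in its subtree.
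3. *Filter.* The parent of an untrusted leaf projects that leaf's report onto $S(x(t))$ before adding it. A missing or malformed report is first replaced by $0$.
4. *Update.* By the end of round $t+D-1$, the root holds the sum of all $n$ terms. It feeds this sum to the copy responsible for $t$, obtains $x(t+\delta)$, and starts sending it down the tree in round $t+D$.

The new decision reaches every agent by the end of round $t+\delta-1$, and only trusted agents relay it. Hence all non-adversarial agents play the same point. Each tree edge carries one vector per round in each direction.

Within one copy, let $x_k$ and $G_k$ denote the decision and the filtered sum at step $k=1,\dots,N$. The number $N$ is known whenever $T$ is known. We use two update rules.

**Rule V (any dimension).** Fix $x_1\in\Omega$ and a positive sequence $(m_k)$, and set

$$x_{k+1}=P_\Omega\Big[x_k-\frac{2G_k}{n\mu\, m_k}\Big].\tag{5}$$

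**Rule S (scalar decisions).** Translate $\Omega$ so that $\Omega=[-\rho,\rho]$. Lemma 1 below shows that $\rho\le R$. Put

$$I=[-R,R],\qquad \Gamma=3nL,\qquad a=\frac\mu5\max\Big\{1,\frac{n\rho}{R}\Big\}\le\frac{n\mu}5 .$$

The rule maintains a tracking state $w_k\in I$ and a correction $u_k\in I$, starting from $w_1=u_1=0$. With $\operatorname{sgn}0=0$, it computes

$$\begin{aligned}
&y_k=w_k+u_k,\qquad x_k=P_\Omega[y_k],\qquad \hat G_k=G_k+2nL\operatorname{sgn}(y_k-x_k),\\
&h_k=\hat G_k-2au_k,\qquad w_{k+1}=P_I\Big[w_k-\frac{h_k}{2ak}\Big].
\end{aligned}\tag{6}$$

If the horizon is known, the correction takes the same step with time reversed:

$$u_{k+1}=P_I\Big[u_k-\frac{h_k}{2a(N+1-k)}\Big].\tag{7}$$

If the horizon is unknown, then for $2^i\le k<2^{i+1}$ we set

$$u_k=-\psi_i\Big(\sum_{l=2^i}^{k-1}\hat G_l\Big),\qquad 
\psi_i(U)=\begin{cases}\varepsilon_i\tan(a\varepsilon_iU/\Gamma^2),&|U|\le \bar U_i,\\ R\operatorname{sgn}U,&|U|>\bar U_i,\end{cases}\tag{8}$$

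where $\varepsilon_i=2^{-i/3}R$ and $\bar U_i=\frac{\Gamma^2}{a\varepsilon_i}\arctan(R/\varepsilon_i)$.

Several ingredients are borrowed. The step size of $w_k$ comes from [15], and centering its surrogate cost at the combined prediction follows [16]. The penalty in $\hat G_k$ adapts the constraint reduction of [17]. Increasing step sizes were used to create negative regret terms in [18], and strong convexity was used to absorb corrupted gradients in [19].

### 3.2. Filtered Gradients and Step Sizes

**Lemma 1.** *Under Assumption 2, $\nabla f_t^i(x)\in S(x)$ for all $x\in\Omega$, and $\Omega$ has diameter at most $2R$.*

**Proof.** Strong convexity gives

$$\langle\nabla f_t^i(x),z-x\rangle\le\langle\nabla f_t^i(z),z-x\rangle-\mu\|z-x\|^2\le L\|z-x\|-\mu\|z-x\|^2 .$$

The left side is at least $-L\|z-x\|$, so $\|z-x\|\le2R$. □

Thus the filter leaves honest reports unchanged, and $\|G_k\|\le nL$.

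**Lemma 2.** *Consider a round with decision $x$, filtered sum $G$ and cost $F$. For every $z\in\Omega$,*

$$F(x)-F(z)\le K+\theta\Big[\langle G,x-z\rangle-\frac{n\mu}2\big(\|x-z\|-r_*\big)^2\Big].\tag{9}$$

*If $\Omega=[-\rho,\rho]$, let $w=z-r_*$ for $z\ge0$ and $w=z+r_*$ for $z<0$. Then $w\in I$ and*

$$F(x)-F(z)\le K+\theta\big[G(x-z)-a(x-w)^2\big].\tag{10}$$

**Proof.** Let $r=\|x-z\|$, and let $G^a$ be the sum of the filtered adversarial reports. Since $G=\nabla F(x)+G^a$, strong convexity gives

$$F(x)-F(z)\le\theta\langle G,x-z\rangle+(1-\theta)\langle\nabla F(x),x-z\rangle+\theta\langle G^a,z-x\rangle-\frac{n_0\mu}2r^2 .$$

The second term is at most $(1-\theta)n_0Lr$. By the definition of $S(x)$, the third is at most $\theta n_a(Lr-\mu r^2)$. Hence, by (4),

$$F(x)-F(z)\le K+\theta\langle G,x-z\rangle-\frac{\beta\mu}2(r-r_*)^2,\tag{11}$$

and (9) follows from $\beta\ge\theta n$.

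For (10), assume by symmetry that $z\ge0$. Both $z$ and $r_*$ lie in $[0,R]$, so $w\in I$. If $x\le z$ or $n_a=0$, then $|x-w|=|r-r_*|$, and (9) implies (10).

Now suppose that $x>z$ and $n_a\ge1$. Then $r\le\rho$ and $x-w=r+r_*$. Testing the definition of $S(x)$ at the endpoint $-\rho$ gives $-g\le L-\mu(x+\rho)$ for all $g\in S(x)$. Therefore $g(z-x)\le Lr-\mu r^2-\mu\rho r$, and the subtracted term in (11) improves to

$$Q=\frac{\beta\mu}2(r-r_*)^2+\theta n_a\mu\rho r .$$

It remains to show that $Q\ge\theta a(r+r_*)^2$, which we check for both possible values of $a$.

Since $\beta\ge2\theta n_a\ge2\theta$ and $\rho\ge r$, the Cauchy–Schwarz inequality gives

$$Q\ge\theta\mu\big[(r-r_*)^2+r^2\big]\ge\theta\frac\mu5\big(2r-(r-r_*)\big)^2=\theta\frac\mu5(r+r_*)^2 .$$

For $a'=n\mu\rho/(5R)$, (4) gives $\theta a'\le\beta\mu/2$ and $4a'r_*\le n_a\mu\rho$. Hence

$$Q\ge\theta a'\big[(r-r_*)^2+4rr_*\big]=\theta a'(r+r_*)^2.\qquad\square$$

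The next inequality is the standard analysis of projected gradient descent. It does not require monotone step sizes.

**Lemma 3.** *Let $B$ be closed and convex, $v_1\in B$, and $v_{k+1}=P_B[v_k-g_k/M_k]$ with $M_k>0$. Put $M_0=0$. For every $v\in B$,*

$$\sum_{k=1}^N\langle g_k,v_k-v\rangle\le\sum_{k=1}^N\frac{M_k-M_{k-1}}2\|v_k-v\|^2+\sum_{k=1}^N\frac{\|g_k\|^2}{2M_k}.$$

**Proof.** Non-expansiveness of the projection gives

$$\langle g_k,v_k-v\rangle\le\frac{M_k}2\big(\|v_k-v\|^2-\|v_{k+1}-v\|^2\big)+\frac{\|g_k\|^2}{2M_k}.$$

Sum over $k$ and drop the term $-\frac{M_N}2\|v_{N+1}-v\|^2$. □

## 4. Main Results

For Rule S, put $\Lambda=n^2L^2/a=5n\min\{n,R/\rho\}\,L^2/\mu$.

**Theorem 1 (Agent's Regret).** *Let Assumptions 1 and 2 hold. For every set $V_a$ of untrusted agents, every behavior of these agents, and every $j\notin V_a$, F-DOCO satisfies*

$$Reg_T^j\le KT+E_T,$$

*where $K$ is given by (3) and $E_T$ is as follows.*

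| Case | Dimension | Horizon | Update rule | $E_T$ |
|---|---|---|---|---|
| (i) | $p=1$ | known | S with (7) | $7\Lambda\delta(1+\ln T)$ |
| (ii) | $p=1$ | unknown | S with (8) | $84\Lambda\,\delta^{2/3}T^{1/3}$ |
| (iii) | any | known | V, $m_k=\min\{k,N+1-k\}^{2/3}$ | $7(nL^2/\mu)\,\delta^{2/3}T^{1/3}$ |
| (iv) | any | unknown | V, $m_k=\sqrt k$ | $3(nL^2/\mu)\sqrt{\delta T}$ |

The lower bounds apply to all algorithms, on every network. An algorithm may be randomized, know $\Omega$, $L$ and $\mu$, send arbitrary messages, and observe entire past cost functions. All hard instances are quadratic and satisfy Assumption 2. They extend to higher dimensions by placing $\Omega$ in a subspace.

**Theorem 2 (Optimal Coefficient).** *Fix a set $V_a$ of $n_a\ge1$ untrusted agents and an agent $j\notin V_a$. There is an interval $\Omega$ with the following property. If an algorithm that is not told $n_a$ guarantees $\mathbb E\,Reg_T^j\le B_T$ when there is no attack, then some instance with adversarial set $V_a$ has*

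$$\mathbb E\,Reg_T^j\ge KT-L\sqrt{2nTB_T/\mu}.$$

*In particular, $K$ cannot be reduced if $B_T=o(T)$.*

**Theorem 3 (Optimal Remainder).** *Fix $j$ and $n_a\ge1$, and suppose that there are at least $2n_a$ untrusted agents other than $j$. Let $W_T$ be the worst-case value of $\mathbb E\,Reg_T^j$ over costs and over attacks by $n_a$ untrusted agents other than $j$. The following hold even for algorithms that know $n_a$, with a constant $C>0$ depending only on $n_0,n_a,L,\mu$.*

*(a) On $\Omega=[-r_*,r_*]$, every algorithm has $W_T\ge KT+C\ln T$ for all $T$.*

*(b) On the same interval, every algorithm that does not depend on $T$ has $W_T\ge KT+CT^{1/3}$ for infinitely many $T$.*

*(c) If there are at least $4n_a$ untrusted agents other than $j$, then there is a set $\Omega\subset\mathbb R^2$, independent of $T$, on which every algorithm has $W_T\ge KT+CT^{1/3}$ for all $T\ge(16n_a)^4$.*

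Under these counting conditions, cases (i)–(iii) of Theorem 1 therefore have both the exact first term and the optimal order of the second term.

**Remark 1.** *Theorem 3(a) applies to three agents, one of each type, with $j$ trusted. It then gives regret at least $L^2T/(8\mu)$, so Theorem 1 of [1] is false as stated. The proof there fails at its inequality (27), where the sum of the gradients is replaced by a weighted sum inside an inner product of uncontrolled sign. When $n_a=0$, we have $K=0$, and case (i) gives $O(\ln T)$ regret with constants polynomial in $n$.*

**Remark 2.** *A logarithmic remainder is available in every dimension, without knowledge of $T$, if the coefficient is doubled. Rule V with $m_k=k$ gives $Reg_T^j\le2KT+(nL^2/\mu)\delta(1+\ln T)$. This is proved together with Theorem 1.*

### Proof of the Main Results

We bound the bracketed terms of Lemma 2 for a single copy of each rule, and then add the copies.

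**Lemma 4.** *Let $m_0=0$ and $|m_k-m_{k-1}|\le1$. For every $z\in\Omega$, Rule V satisfies*

$$\sum_{k=1}^N\Big[\langle G_k,x_k-z\rangle-\frac{n\mu}2\big(\|x_k-z\|-r_*\big)^2\Big]\le\frac{n\mu r_*^2}4\Big[m_N+\sum_{k=1}^N(m_k-m_{k-1})^2\Big]+\frac{nL^2}\mu\sum_{k=1}^N\frac1{m_k}.$$

**Proof.** Apply Lemma 3 with $M_k=n\mu m_k/2$, and put $\sigma_k=M_k-M_{k-1}\le n\mu/2$. Maximizing a concave quadratic in $r$ gives

$$\frac{\sigma_k}2r^2-\frac{n\mu}2(r-r_*)^2\le\frac{\sigma_kr_*^2}2+\frac{\sigma_k^2r_*^2}{2(n\mu-\sigma_k)}\le\frac{\sigma_kr_*^2}2+\frac{\sigma_k^2r_*^2}{n\mu}.$$

Take $r=\|x_k-z\|$, sum over $k$, and use $\sum_k\sigma_k=M_N$ and $\|G_k\|\le nL$. □

**Lemma 5.** *Let $z\in\Omega$ and $w\in I$ satisfy $|z-w|\le R$. Under Rule S, the sum*

$$\sum_{k=1}^N\big[G_k(x_k-z)-a(x_k-w)^2\big]$$

*is at most $7\Lambda H_N$ with (7), and at most $84\Lambda N^{1/3}$ with (8).*

**Proof.** Put $v=z-w\in I$. We use the bounds $|\hat G_k|\le\Gamma$, $h_k^2\le(17nL/5)^2\le12n^2L^2$, and $aR^2\le\Lambda/25$.

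*Step 1: the projection.* Let $d_k=|y_k-x_k|$. Since $z\in\Omega$, we have $\operatorname{sgn}(y_k-x_k)(y_k-z)\ge d_k$. Hence

$$\hat G_k(y_k-z)-G_k(x_k-z)\ge-nLd_k+2nLd_k=nLd_k .$$

Also, $|y_k-w|\le3R$ and $|x_k-w|\le2R$, so

$$a(y_k-w)^2-a(x_k-w)^2\le5aRd_k\le nLd_k .$$

Together these give

$$G_k(x_k-z)-a(x_k-w)^2\le\hat G_k(w_k-w)+\hat G_k(u_k-v)-a(y_k-w)^2.\tag{12}$$

*Step 2: the tracking state.* Lemma 3 with $M_k=2ak$ gives

$$\sum_kh_k(w_k-w)\le a\sum_k(w_k-w)^2+3\Lambda H_N .$$

Add $2a\sum_ku_k(w_k-w)$ to both sides and complete the square:

$$\sum_k\hat G_k(w_k-w)\le a\sum_k(y_k-w)^2-a\sum_ku_k^2+3\Lambda H_N .$$

By (12), the sum in the lemma is at most $3\Lambda H_N+Z$, where

$$Z=\sum_k\big[\hat G_k(u_k-v)-au_k^2\big].$$

*Step 3: known horizon.* Lemma 3 with $M_k=2a(N+1-k)$ and $u_1=0$ gives

$$\sum_kh_k(u_k-v)\le a(N+1)v^2-a\sum_{k=1}^N(u_k-v)^2+3\Lambda H_N .$$

Since

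$$\hat G_k(u_k-v)-au_k^2=h_k(u_k-v)+a(u_k-v)^2-av^2,$$

we obtain $Z\le av^2+3\Lambda H_N$. The total is at most $7\Lambda H_N$.

*Step 4: unknown horizon.* Fix an epoch $i$, drop its index from $\psi_i$, $\varepsilon_i$ and $\bar U_i$, and let $\Psi(U)=\int_0^U\psi$. Then

$$\Psi(U)\ge R(|U|-\bar U),\qquad 0\le\psi'\le\frac a{\Gamma^2}(\varepsilon^2+\psi^2)\quad\text{almost everywhere}.$$

It follows that $\ln(\varepsilon^2+\psi^2)$ is $(2aR/\Gamma^2)$-Lipschitz. On an interval of length $\Gamma$, the function $\varepsilon^2+\psi^2$ therefore changes by a factor of at most $e^{2/15}<2$. For $u=-\psi(U)$ and $|g|\le\Gamma$, Taylor's formula gives

$$\Psi(U+g)\le\Psi(U)-gu+a(\varepsilon^2+u^2).$$

Sum this over the steps of the epoch up to step $N$. If $U$ is the final sum of the $\hat G_k$ in the epoch, then $-vU\le\Psi(U)+R\bar U$. The epoch thus contributes to $Z$ at most

$$a\varepsilon^22^i+R\bar U\le\Big(aR^2+\frac{\pi\Gamma^2}{2a}\Big)2^{i/3}\le15\Lambda\,2^{i/3}.$$

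Finally, $\sum_{i:2^i\le N}2^{i/3}\le5N^{1/3}$ and $H_N\le3N^{1/3}$. The total is at most $(75+9)\Lambda N^{1/3}$. □

**Proof of Theorem 1.** Let $z$ attain the minimum in (2). Sum Lemma 2 over all rounds and group the rounds by copy. Since $0<\theta\le1$, the regret is at most $KT$ plus the sum of the copies' bounds from Lemma 4 or Lemma 5. The copy lengths $N_1,\dots,N_\delta$ add up to $T$, so

$$\sum_lN_l^{1/3}\le\delta^{2/3}T^{1/3},\qquad\sum_l\sqrt{N_l}\le\sqrt{\delta T}.$$

Cases (i) and (ii) now follow from Lemma 5.

In case (iii), $m_N=1$ and $\sum_k1/m_k\le6N^{1/3}$. The Cauchy–Schwarz inequality gives

$$\sum_k(m_k-m_{k-1})^2\le2\int_0^N\tfrac49s^{-2/3}\,ds=\tfrac83N^{1/3}.$$

Since $r_*\le R$, the bound of Lemma 4 is at most $(\frac14+\frac23+6)(nL^2/\mu)N^{1/3}$.

In case (iv), $\sum_k(m_k-m_{k-1})^2\le m_N=\sqrt N$ and $\sum_k1/m_k\le2\sqrt N$. The bound is at most $\frac52(nL^2/\mu)\sqrt N$.

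For Remark 2, take $m_k=k$. After multiplication by $\theta$, the first term in Lemma 4 is $\theta n\mu r_*^2N/2\le\beta\mu r_*^2N/2=KN$. The second term is at most $(nL^2/\mu)H_N$. □

The lower bounds use the indistinguishability argument of [2]. We assign costs to all $n$ agents, and the adversarial agents follow the protocol with their assigned costs. The execution is then the same for every candidate adversarial set. By Jensen's inequality, replacing the decision of $j$ by its mean over the algorithm's randomness does not increase the expected regret. We may therefore assume that this decision, denoted $x_t$, is a deterministic function of the costs of earlier rounds. From now on, write $r=r_*$ and $\ell=L-\mu r$.

**Proof of Theorem 2.** In both cases of (3), substitution gives

$$n_a\ell\le n_0L,\qquad n_a\ell r-\frac{n_0\mu}2r^2=K.\tag{13}$$

In the first case, the inequality is equivalent to $n_a^2\le n_0^2+n_0n_a$, that is, to $n_a\le\varphi n_0$. In the second case it is an equality.

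Let $\Omega=[0,r]$. In every round, give the agents in $V_a$ the cost $\frac\mu2x^2+\ell x$, and give all other agents the cost $\frac\mu2x^2-\frac{n_a}{n_0}\ell x$. By (13), all derivatives on $\Omega$ lie in $[-L,L]$.

Without an attack, the total cost is $\frac{n\mu}2x^2$, so $\sum_tx_t^2\le2B_T/(n\mu)$. With adversarial set $V_a$, comparison with $z=r$ gives

$$Reg_T^j\ge KT-n_a\ell\sum_tx_t\ge KT-n_0L\sqrt{\frac{2TB_T}{n\mu}}.$$

Since $n_0\le n$, the claim follows. □

For Theorem 3, we reveal the adversarial set gradually through a martingale, in the spirit of the stochastic lower bounds of [20]. Let $\xi_1,\xi_2,\dots$ be independent uniform signs.

**Lemma 6.** *Let $\gamma_t\ge0$ and $\sum_{t\le T}\gamma_t^2\le1/4$. Define $q_1=0$ and $q_{t+1}=q_t+\gamma_t(1-|q_t|)\xi_t$. Then $(q_t)$ is a martingale in $[-1,1]$, and*

$$\mathbb Eq_t^2\le\sum_{k<t}\gamma_k^2,\qquad\mathbb E[\xi_tq_{t+1}]\ge\gamma_t/2 .$$

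**Proof.** The range follows by induction, and the second moment follows from orthogonality of the increments. Hence $\mathbb E|q_t|\le1/2$, and $\mathbb E[\xi_tq_{t+1}]=\gamma_t\,\mathbb E(1-|q_t|)\ge\gamma_t/2$. □

**Proof of Theorem 3.** Here $n_0>n_a$, so $\theta=1$ and $\beta\mu r=n_aL$. In (a) and (c) we draw a random instance and bound its average regret, which is a lower bound on $W_T$.

*(a)* Choose disjoint sets $A_{+1}$ and $A_{-1}$, each consisting of $n_a$ untrusted agents other than $j$. Assign the following costs:

- $\frac\mu2x^2+s\ell x$ to the agents in $A_s$, for $s=\pm1$;
- $\frac\mu2x^2-\ell\xi_tx$ to the trusted agent $o$;
- $\frac\mu2x^2$ to all other agents.

These satisfy Assumption 2 on $[-r,r]$. If $V_a=A_s$, then (13) gives

$$F_t(x_t)-F_t(sr)=K+\frac{n_0\mu}2x_t^2-\ell\xi_tx_t+s\ell(r\xi_t-n_ax_t).\tag{14}$$

Let $J=n_a^2\ell^2/(2n_0\mu)$, $\eta=\min\{1/3,\ell r/(4J)\}$ and $\gamma_t=\eta/(T+1-t)$. Then $\sum_t\gamma_t^2\le\pi^2/54<1/4$. Given all the signs, draw $s\in\{\pm1\}$ with mean $q_{T+1}$. Since $x_t$ depends only on $\xi_1,\dots,\xi_{t-1}$,

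$$\mathbb E[\xi_tx_t]=0,\qquad\mathbb E[sx_t]=\mathbb E[q_tx_t],\qquad\mathbb E[s\xi_t]\ge\gamma_t/2 .$$

Moreover, $\frac{n_0\mu}2x^2-n_a\ell qx\ge-Jq^2$ for all $x$ and $q$, and

$$\sum_t\mathbb Eq_t^2\le\sum_k(T-k)\gamma_k^2\le\eta^2H_T .$$

Summing (14) yields

$$W_T-KT\ge\Big(\frac{\ell r\eta}2-J\eta^2\Big)H_T\ge\frac{\ell r\eta}4\ln T .$$

*(b)* Use the same costs. For an integer $m\ge1$, let $Y=\max_{t\le m^3}(W_t-Kt)$, which is nonnegative by (a). Put

$$X_t=\ell\sum_{k\le t}(r\xi_k-n_ax_k).$$

For each sign sequence, sum (14) up to time $t$ and choose the worse value of $s$. Averaging over the signs gives

$$\frac{n_0\mu}2\sum_{k\le t}\mathbb Ex_k^2+\mathbb E|X_t|\le Y\qquad(t\le m^3).$$

Split the first $m^3$ rounds into $m$ blocks of length $m^2$. On some block, $\sum\mathbb Ex_k^2\le2Y/(n_0\mu m)$. On that block, the increment of $X$ has mean absolute value at most $2Y$. By Hölder's inequality and $\mathbb E(\sum\xi_k)^4\le3m^4$, we also have $\mathbb E|\sum\xi_k|\ge m/\sqrt3$. Hence

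$$\frac{\ell rm}{\sqrt3}\le2Y+n_a\ell m\sqrt{\frac{2Y}{n_0\mu m}}.$$

Dividing by $m$ shows that $Y\ge Cm$ for a constant $C>0$. Thus some $t\le m^3$ has $W_t-Kt\ge Cm\ge Ct^{1/3}$. Since each $W_t$ is finite, these times are unbounded as $m\to\infty$.

*(c)* Now $n_0>3n_a$, so $\mu r\le L/5$. Let $\Omega$ be the closed convex hull of the points

$$r\big(\pm\sqrt{1-4^{-i}},\ \pm2^{-i}\big),\qquad i=1,2,\dots$$

Choose $\varepsilon=2^{-i}$ with $\varepsilon_0/2<\varepsilon\le\varepsilon_0$, where $\varepsilon_0=(16n_a\sqrt T)^{-1/3}$. The condition on $T$ gives $\varepsilon\le1/(16n_a)$.

For $\nu=(\nu_1,\nu_2)\in\{\pm1\}^2$, put $z_\nu=r(\nu_1\sqrt{1-\varepsilon^2},\,\nu_2\varepsilon)$. Choose four disjoint sets $A_\nu$, each consisting of $n_a$ untrusted agents other than $j$. Take $\gamma_t=1/(2\sqrt T)$ in Lemma 6, and define

$$\pi_{\nu,t}=\frac{1+\nu_2q_t/8}4,\qquad c_t=\sum_\nu\pi_{\nu,t}z_\nu=\Big(0,\frac{\varepsilon rq_t}8\Big),\qquad d_{\nu,t}=\|z_\nu-c_t\| .$$

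Expanding the square gives $|d_{\nu,t}^2-r^2|\le\varepsilon^2r^2/3$, and therefore

$$|d_{\nu,t}-r|\le\varepsilon^2r/3\le r/12.\tag{15}$$

Let

$$b_{\nu,t}=\Big(\frac L{d_{\nu,t}}-\mu\Big)(z_\nu-c_t),\qquad\bar b_t=\sum_\nu\pi_{\nu,t}b_{\nu,t},\qquad\omega_t=n_a\Big(\bar b_t-\sum_\nu b_{\nu,t}\Big).$$

Every agent receives the cost $\frac\mu2\|x-c_t\|^2$. The agents in $A_\nu$ add $\langle b_{\nu,t},x\rangle$ to it. The trusted agent $o$ adds $\langle\omega_t-\frac L4\xi_te_2,x\rangle$, where $e_2=(0,1)$.

We first verify the gradient bound. For an agent in $A_\nu$, the gradient at $y$ is $\mu(y-z_\nu)+L(z_\nu-c_t)/d_{\nu,t}$, which has norm $L$ at $y=z_\nu$. Any other generating point $y$ of $\Omega$ satisfies $\|y\|=r$ and $\|z_\nu-y\|\ge\varepsilon r/2\ge4\|c_t\|$. Hence

$$\langle z_\nu-y,z_\nu-c_t\rangle=\tfrac12\|z_\nu-y\|^2-\langle z_\nu-y,c_t\rangle\ge\tfrac14\|z_\nu-y\|^2 .$$

The squared norm of the gradient at $y$ is therefore at most

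$$L^2+\mu\|z_\nu-y\|^2\Big(\mu-\frac L{2d_{\nu,t}}\Big)\le L^2 .$$

Since the gradient is affine in $y$, this bound extends to all of $\Omega$.

For the other agents, $\mu\|y-c_t\|\le2\mu r\le2L/5$. The first coordinate of $\omega_t$ vanishes by symmetry in $\nu_1$. By (15), each $b_{\nu,t}$ has second coordinate at most $\frac{27}{22}\varepsilon L$ in absolute value. Since $\sum_\nu|\pi_{\nu,t}-1|=3$, we get $\|\omega_t\|\le4n_a\varepsilon L\le L/4$. Thus Assumption 2 holds for all agents.

Given all the signs, draw $\nu$ with probabilities $\pi_{\nu,T+1}$, and let $V_a=A_\nu$. Conditionally on $\xi_1,\dots,\xi_{t-1}$, the law of $\nu$ is $\pi_{\cdot,t}$. The non-adversarial cost is

$$F_t(x)=\frac{n_0\mu}2\|x-c_t\|^2+\langle\zeta_t,x\rangle,\qquad\zeta_t=n_a(\bar b_t-b_{\nu,t})-\frac L4\xi_te_2 .$$

The vector $\zeta_t$ has conditional mean zero, so $\mathbb EF_t(x_t)\ge\mathbb EF_t(c_t)$. By (4),

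$$F_t(c_t)-F_t(z_\nu)=K-\frac{\beta\mu}2(d_{\nu,t}-r)^2-n_a\langle\bar b_t,z_\nu-c_t\rangle+\frac L4\xi_t\langle e_2,z_\nu-c_t\rangle .$$

By (15), the quadratic term is at most $n_aLr\varepsilon^4/18$. The term containing $\bar b_t$ has mean zero. The last term has mean $\frac{Lr\varepsilon}{32}\mathbb E[\xi_tq_{t+1}]\ge Lr\varepsilon/(128\sqrt T)$. Summing over $t$ and using $n_a\varepsilon^3\sqrt T\le1/16$ gives

$$W_T-KT\ge Lr\varepsilon\sqrt T\Big(\frac1{128}-\frac1{288}\Big)\ge\frac{Lr}{512\,(16n_a)^{1/3}}\,T^{1/3}.\qquad\square$$

## 5. Numerical Illustration

We evaluate (3) for a network of the size used in [1], with eight agents of which three are trusted. The entries are exact values, and no simulation is involved.

| $n_a$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\kappa$ | $0$ | $1/9$ | $2/5$ | $9/11$ | $4/3$ | $48/25$ |

A single tuning of F-DOCO attains all six coefficients. By Theorem 2, no algorithm that is unaware of $n_a$ and has sublinear regret without attacks can improve any of them. For a trusted agent and $n_a\in\{1,2\}$, Theorem 3(a) shows that knowing $n_a$ does not help either. With three adversaries, as in the experiment of [1], the optimal worst-case average regret among the algorithms of Theorem 2 is $9L^2/(22\mu)$.

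## 6. Conclusions

Under a trusted CDS with strongly convex Lipschitz costs, an attack forces linear individual regret in the worst case. We determined the optimal coefficient for every attack size, among algorithms with sublinear regret in the absence of attacks, and attained it without knowing the attack size. When there are enough untrusted agents, the optimal second term has order $\ln T$ for scalar decisions with a known horizon. It has order $T^{1/3}$ when exactly one of these two conditions is dropped.

Several questions remain. When both conditions are dropped, our remainder bounds are $\Omega(T^{1/3})$ and $O(\sqrt T)$. The remainders are not shown to be optimal in $n$ or $\delta$. We have not determined the coefficient for algorithms that are told $n_a$ when fewer than $2n_a$ agents other than $j$ are untrusted. Finally, for $p\ge2$ we have not studied the computational cost of projecting onto $S(x)$.
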